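# How Many Exact Evaluations Does Anytime-Feasible Optimization Need Under Gradient Uncertainty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a constrained system is optimized with an inaccurate model, gradient estimates are cheap, but each exact function value costs an experiment that must itself be safe. For gradient error $\delta$, the existing guarantee for robust anytime-feasible descent calls for order $\delta^{-2}$ exact evaluations. We determine how many are needed. For smooth nonconvex problems satisfying a uniform constraint qualification, with no restriction on the dimension or the number of constraints, the best KKT accuracy attainable with $K\ge\log^6(1/\delta)$ evaluations is
$$\Theta\Big(\delta\sqrt{1+\log(1/\delta)/\log K}\Big).$$
Polylogarithmically many experiments therefore come within a sublogarithmic factor of the noise floor, while reaching a constant multiple of it takes polynomially many. The upper bound is attained by a deterministic method that evaluates only at feasible points. The lower bound holds even for randomized methods that may evaluate anywhere. For each fixed $K$, the optimal accuracy is $\Theta(\delta^{K/(K+1)})$. For any fixed number of constraints, accuracy $O(\delta\log(1/\delta))$ is reached with $\log(1/\delta)$ evaluations and polynomially many first-order queries to the model.

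## I. INTRODUCTION

Engineering systems are often optimized using two sources of information. A model predicts how cost and constraints respond to a change of the decision variables, and it can be consulted at will. An experiment reveals their true values, but it is slow and must be run at a safe operating point. Its cost is a central concern in real-time process optimization [5] and in robot learning [8].

Sharifi, Wang and Fazlyab [1] study anytime-feasible optimization with exact function values and gradients known up to an error $\delta$. Their method drives its search direction below $\delta$ in $O(\delta^{-2})$ iterations, each using at least one exact evaluation. Without constraints, none of these evaluations would be necessary, because the model alone yields an $O(\delta)$-stationary point. With constraints, the position of the boundary becomes more uncertain as the iterate moves. Each new measurement may then open a long descent path, along which uncertainty builds up again.

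In this work, we determine the trade-off between the number of evaluations and the attainable KKT accuracy. We first show that raising a move penalty after each evaluation makes the steps contract geometrically, without convexity or second-order conditions. The penalties add up and limit the final accuracy. We then use extra evaluations to make their gradients nearly orthogonal, so that they add in quadrature. Finally, we prove that the remaining loss cannot be avoided. In particular, for a large constant $\rho$, accuracy $\rho\delta$ requires $\delta^{-\Theta(1/\rho^2)}$ evaluations.

### A. Related Work

The moving balls method [3] and the safe sequential QCQP method [2] preserve feasibility using exact gradients, and [1] makes the latter robust to gradient errors. All three evaluate the true constraints at every step. Our methods save evaluations by consulting the model away from the iterates, which [1] does not do.

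Correcting a model by measured offsets is known as constraint adaptation [4]; see [6] for its extensions. Lipschitz upper bounds are used in [5], [7] to keep experiments feasible, and [8] combines real trials with model gradients. Our subproblem is of this type. Model-free safe methods [9], [10] use polynomially many noisy measurements. We know of no earlier dimension-free polylogarithmic bound on the number of experiments for nonconvex constrained problems, and of no lower bound for this trade-off.

Our accumulated penalties follow the variational principles of Ekeland [11] and Borwein and Preiss [12], and resemble recursive regularization [13]. The optimism term in Algorithm 2 comes from Lipschitz global optimization [14]. The lower bound uses trees embedded in Euclidean space. Binary trees with equal edge lengths have unbounded distortion [15], which is why our edges have varying lengths.

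## II. BACKGROUND AND PROBLEM STATEMENT

### A. Problem Statement

Consider the problem
$$f^\star=\inf_{x\in\mathbb R^n}\{f_0(x)\ :\ f_i(x)\le0,\ i\in[m]\},\tag{1}$$
with feasible set $\mathcal F$. The functions $f_i$ are unknown. We are given a point $x^0\in\mathcal F$ and a *model* $\hat f_0,\dots,\hat f_m$ satisfying
$$\|\nabla f_i(x)-\nabla\hat f_i(x)\|\le\delta\qquad\text{for all }x\text{ and }i.\tag{2}$$
An *evaluation* at $x$ returns $f_0(x),\dots,f_m(x)$. Fix constants $L,G,\Delta\ge2$ and $0<\mu\le1/4$.

**Assumption 1 (Smoothness).** All $\nabla f_i$ and $\nabla\hat f_i$ are $L$-Lipschitz and have norm at most $G$. Moreover, $f_0(x^0)-f^\star\le\Delta$.

**Assumption 2 (Uniform MFCQ).** Whenever $\max_{i\in[m]}f_i(x)\le\mu$, there is a vector $d$ with $\|d\|\le1$ such that $\nabla f_i(x)^\top d\le-\mu$ for every $i\in[m]$ with $f_i(x)\ge-\mu$.

**Definition 1 ($\varepsilon$-KKT point [1]).** A point $x\in\mathcal F$ is $\varepsilon$-KKT if some $\lambda\in\mathbb R^m_+$ satisfies
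$$\Big\|\nabla f_0(x)+\sum_i\lambda_i\nabla f_i(x)\Big\|\le\varepsilon,\qquad\lambda_i|f_i(x)|\le\varepsilon\quad(i\in[m]).$$

Our upper bounds also control the sum $\sum_i\lambda_i|f_i(x)|$.

**Definition 2 (Optimal accuracy).** Consider possibly randomized methods that know the model and make at most $K$ evaluations, the first at $x^0$. Let $\varepsilon^\star(K,\delta)$ be the infimum of those $\varepsilon$ for which some method has the following property. On every instance satisfying (2) and Assumptions 1 and 2, for all $n$ and $m$, with probability at least $1/2$ it evaluates only at feasible points and returns an $\varepsilon$-KKT point.

Freely available pointwise gradient estimates carry the same information as a model, up to a constant. Indeed, any function with the smoothness in Assumption 1 whose gradient is within $\delta$ of the estimates on a $\delta/L$-net is a model with error $4\delta$.

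Throughout, $C$ and $c$ are positive constants depending only on $L,G,\Delta,\mu$, and $\delta$ is sufficiently small in terms of these four numbers. We write
$$\ell=\log\frac1\delta,\qquad\beta=\frac{\mu^2}{32(L+G)},\qquad\Gamma=\max\Big\{\frac{48(G+1)}\mu,\frac{100\Delta}\beta\Big\},\qquad\nu=\Gamma\delta.$$

### B. Safe Sequential QCQP

Let $g_1,\dots,g_m$ have $L$-Lipschitz gradients of norm at most $G$, and let $F$ have an $H$-Lipschitz gradient. The step of [3], on which [1], [2] build, solves
$$-\gamma=\min_u\Big\{\nabla F(x)^\top u+\tfrac H2\|u\|^2\ :\ g_i(x)+\nabla g_i(x)^\top u+\tfrac L2\|u\|^2\le0\Big\}.\tag{3}$$
Call $g$ *regular* at $x$ if some $d$ with $\|d\|\le1$ satisfies $\nabla g_i(x)^\top d\le-\mu/2$ whenever $g_i(x)\ge-\mu/2$. We record two standard consequences.

**Lemma 1 (Restoration and stationarity).** Let $g$ be regular at $x$.

(a) If $\max_ig_i(x)\le t$ and $0\le t\le\beta$, then $\max_ig_i(x+8td/\mu)\le-2t$.

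(b) Suppose $\max_ig_i(x)\le0$, $\|\nabla F(x)\|\le G+1$ and $L\le H\le C$. The solution $u$ of (3) satisfies $g_i(x+u)\le0$, $F(x+u)\le F(x)-\gamma$ and $\gamma\ge\frac H2\|u\|^2$. Its multipliers satisfy
$$\|\lambda\|_1\le C,\qquad\sum_i\lambda_i|g_i(x)|\le\gamma,\qquad\Big\|\nabla F(x)+\sum_i\lambda_i\nabla g_i(x)\Big\|\le C\sqrt\gamma.$$

*Proof.* See Section VI-A. ∎

## III. ANYTIME-FEASIBLE METHODS WITH FEW EVALUATIONS

### A. The Robust Model Subproblem

For a finite nonempty set $S\subset\mathcal F$ of evaluated points, define
$$U_i(y)=\min_{x\in S}\big\{f_i(x)+\hat f_i(y)-\hat f_i(x)+\delta\|y-x\|\big\}.$$
If evaluations have errors of size at most $\zeta$, replace $f_i(x)$ by its measured value plus $\zeta$. Unless stated otherwise, $\zeta=0$. By (2),
$$f_i\le U_i\le f_i+2\delta\operatorname{dist}(\cdot,S)+2\zeta.\tag{4}$$
Given a known $1$-Lipschitz penalty $\psi$, the next experiment is placed at
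$$x^+\in\arg\min_y\{U_0(y)+\psi(y)\ :\ U_i(y)\le0,\ i\in[m]\}.\tag{5}$$
The term $\delta\|y-x\|$ is the robust margin of [1], here added to the full model rather than to a linearization.

**Lemma 2 (Feasibility and comparison).** The point $x^+$ lies in $\mathcal F$. For every $y\in\mathcal F$ with $t:=2\delta\operatorname{dist}(y,S)+2\zeta\le\beta$,
$$(f_0+\psi)(x^+)\le(f_0+\psi)(y)+\nu\operatorname{dist}(y,S)+\Gamma\zeta.$$

*Proof.* Feasibility follows from (4). Lemma 1(a) gives $y'$ with $\|y'-y\|\le8t/\mu$ and $f_i(y')\le-2t$ for $i\in[m]$. Since $\delta\le\mu/16$, (4) gives $U_i(y')\le f_i(y')+2t$ for all $i$. Thus $y'$ is feasible for (5), with objective value at most $(f_0+\psi)(y)+8(G+1)t/\mu+2t$. ∎

In each use of (5) below, the feasible set is closed and nonempty and the objective is coercive on it, so a minimizer exists.

### B. Increasing Move Penalties

For $1\le K\le\ell$, put $q=(K\delta)^{-1/(K+1)}$. Then $q\ge2$ and
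$$Kq\delta=q^{-K}=(K\delta)^{K/(K+1)}\le\sqrt{\ell\delta}.\tag{6}$$

> **Algorithm 1 (Increasing move penalties).**
> For $k=0,\dots,K-1$:
> 1. Evaluate at $x^k$ and set $\eta_k=2(k+1)q\nu$.
> 2. Let $x^{k+1}$ solve (5) with $S=\{x^k\}$ and $\psi=\eta_k\|\cdot-x^k\|$.
>
> Return $x^K$.

**Theorem 1 (Logarithmically many evaluations).** Let $1\le K\le\ell$ and $\zeta\le\delta$. Every iterate of Algorithm 1 is feasible, and $x^K$ is a $C(K\delta)^{K/(K+1)}$-KKT point. In particular, $K=\lfloor\ell\rfloor$ gives accuracy $C\delta\log(1/\delta)$. If $\zeta=0$, then $f_0(x^k)$ is nonincreasing.

*Proof.* See Section VI-B. ∎

The subproblems of Algorithm 1 are convex when the model is convex. For nonconvex models with few constraints, global minimization can be replaced by local steps.

**Theorem 2 (Polynomial model work).** Let $1\le K\le\ell$. A deterministic method finds a $C(K\delta)^{K/(K+1)}$-KKT point with $K$ evaluations, all at feasible points. It queries the model's values and gradients at no more than $C\delta^{-4m-4}$ points, and solves only convex QPs and QCQPs.

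*Proof.* See Section VI-C. ∎

### C. Nearly Orthogonal Penalties

In Algorithm 1, each reduction of scale adds order $\delta$ to the stationarity error. To slow this growth, we make each new penalty almost flat along the gradient of the earlier ones. The iterate can then drift along that direction, but one direction can be explored with few evaluations.

For $K\ge\ell^6$, set
$$J=\Big\lceil\frac{4\ell}{\log K}\Big\rceil,\qquad r_0=\frac\Delta\nu,\qquad M=\Big(\frac{r_0}\delta\Big)^{1/J},\qquad r_j=r_0M^{-j}.$$
For a vector $u$ of norm zero or one, define
$$|v|_u^2=\|v\|^2-(1-J^{-2})(u^\top v)^2,\qquad\phi(y;z,u,r)=\sqrt{r^2+|y-z|_u^2}-r.$$
The method constructs centers $x_j$ and directions $u_j$. Write
$$\phi_j=\phi(\cdot;x_j,u_j,r_j),\qquad F_j=f_0+20\nu\sum_{i=0}^j\phi_i,\qquad F_{-1}=f_0.$$

> **Algorithm 2 (Nearly orthogonal penalties).**
> Evaluate at $x_0=x^0$. Set $S=\{x_0\}$ and $u_0=0$. For $j=1,\dots,J$:
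> 1. Set $z=x_{j-1}$. Let $u_j$ be the normalization of $\sum_{i<j}\nabla\phi_i(x_{j-1})$, or zero if this sum vanishes.
> 2. Let $x^+$ solve (5) with $\psi=20\nu\sum_{i<j}\phi_i+10\nu\phi(\cdot;z,u_j,r_j)-\nu\operatorname{dist}(\cdot,S)$.
> 3. Set $D=\operatorname{dist}(x^+,S)$. Evaluate at $x^+$ and add it to $S$.
> 4. If $F_{j-1}(x^+)\le F_{j-1}(z)-\nu r_j$, set $z=x^+$ and go to line 2.
> 5. Otherwise, if $D>9r_j$, go to line 2.
> 6. Otherwise, set $x_j=z$ and end stage $j$.
>
> Return $x_J$.

**Theorem 3 (Upper bound).** Let $K\ge\ell^6$. Algorithm 2 makes at most $K$ evaluations, all at feasible points, and returns a $C\delta\sqrt{1+\ell/\log K}$-KKT point.

*Proof.* See Section VI-D. ∎

## IV. LOWER BOUNDS

**Theorem 4 (Lower bounds).** For every $K\ge1$,
$$\text{(a)}\quad\varepsilon^\star(K,\delta)\ge c\,\delta\sqrt{1+\frac\ell{\log2K}},\qquad\qquad\text{(b)}\quad\varepsilon^\star(K,\delta)\ge c\Big(\frac\delta K\Big)^{K/(K+1)}.$$
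Both bounds remain valid if evaluations at infeasible points are allowed. The hard instances have $O(1+\ell/\log2K)$ constraints and dimension polynomial in $K$ and $\ell$.

*Proof.* See Sections VI-E and VI-F. ∎

For (a), we hide $J\asymp\ell/\log2K$ independent search problems at separated scales. Each unsolved problem contributes a slope of order $\delta$, and the slopes are orthogonal. The model combines the problems so that each individual constraint has gradient error at most $\delta$.

Theorems 1, 3 and 4 together give the main result.

**Corollary 1 (Optimal trade-off).** For all $K\ge\log^6(1/\delta)$,
$$\varepsilon^\star(K,\delta)=\Theta\Bigg(\delta\sqrt{1+\frac{\log(1/\delta)}{\log K}}\Bigg).$$
For $C\le\rho\le\sqrt{\ell/\log\ell}$, accuracy $\rho\delta$ requires $\delta^{-\Theta(1/\rho^2)}$ evaluations, and this many suffice. For each fixed $K$, $\varepsilon^\star(K,\delta)=\Theta(\delta^{K/(K+1)})$ as $\delta\to0$.

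## V. CONCLUSION

We characterized the KKT accuracy that a given number of exact evaluations can provide under gradient uncertainty. The characterization is sharp up to constants for fixed $K$ and for $K\ge\log^6(1/\delta)$. In both ranges, requiring every experiment to be feasible costs only a constant factor in accuracy. Between these ranges, our bounds differ by at most a factor $O(\log^2(1/\delta))$.

Algorithm 2 minimizes nonconvex model subproblems globally, so Theorem 3 bounds experiments and not computation. Whether its accuracy is attainable with polynomial model work remains open.

## VI. APPENDIX

### A. Proof of Lemma 1

(a) Consider the quadratic upper bound on $g_i$ in (3) at $u=8td/\mu$. Its quadratic term is at most $32Lt^2/\mu^2\le t$. If $g_i(x)\ge-\mu/2$, the bound is at most $t-4t+t=-2t$. Otherwise it is at most $-\mu/2+8Gt/\mu+t\le-2t$.

(b) The first three claims follow from smoothness, strong convexity and feasibility of $u=0$. The computation in (a) with $t=\beta$ gives a Slater point of (3) with norm at most $1$ and slack $2\beta$. Hence multipliers exist, and $2\beta\|\lambda\|_1\le\gamma+G+1+H/2$. Since $\gamma\le(G+1)^2/(2H)$, they are bounded. Strong duality gives
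$$\gamma=\sum_i\lambda_i|g_i(x)|+\frac{\|\nabla F(x)+\sum_i\lambda_i\nabla g_i(x)\|^2}{2(H+L\|\lambda\|_1)},$$
which proves the remaining claims. ∎

### B. Proof of Theorem 1

By (6), all $\eta_k\le1$, so Lemma 2 applies and the iterates are feasible. Let $d_k=\|x^{k+1}-x^k\|$. Taking $y=x^k$ gives
$$f_0(x^{k+1})+\eta_kd_k\le f_0(x^k)+\Gamma\zeta.\tag{7}$$
This proves monotonicity when $\zeta=0$. Summing (7) and using $K\Gamma\zeta\le\Delta$ yields $\delta\sum_kd_k\le\Delta/(q\Gamma)\le\beta/200$.

For $k\le K-2$, we may therefore apply Lemma 2 at step $k$ with the later iterate $y=x^{k+2}$:
$$f_0(x^{k+1})+\eta_kd_k\le f_0(x^{k+2})+(\eta_k+\nu)(d_k+d_{k+1})+\Gamma\zeta.$$
Adding (7) for $k+1$ gives $(2q-1)\nu d_{k+1}\le\nu d_k+2\Gamma\zeta$. Thus $\delta d_{k+1}\le(\delta d_k+2\zeta)/q$, and
$$\delta d_{K-1}\le q^{-K}+2\zeta\le3q^{-K}.$$

Apply the Fritz John rule for locally Lipschitz programs [16, Thm. 6.1.1] to the last subproblem. It gives weights $\lambda_0,\dots,\lambda_m\ge0$ that sum to one, vanish on inactive constraints, and combine generalized gradients of the objective and constraints to zero. Every generalized gradient of $U_i$ is within $2\delta$ of $\nabla f_i$. Hence
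$$\Big\|\sum_{i=0}^m\lambda_i\nabla f_i(x^K)\Big\|\le\eta_{K-1}+2\delta\le Cq^{-K}.$$
By (4), every $i\ge1$ with $\lambda_i>0$ has $|f_i(x^K)|\le8q^{-K}\le\mu$. Taking the inner product with the direction from Assumption 2 gives $\lambda_0G-(1-\lambda_0)\mu\ge-\mu/2$, so $\lambda_0\ge c$. Dividing by $\lambda_0$ and using (6) completes the proof. ∎

### C. Proof of Theorem 2

The method first uses the model to plan for every possible measurement, and then follows the plan.

Evaluate at $x^0$ and shift the model so that $\hat f_i(x^0)=f_i(x^0)$. The mismatch $e=(f_i-\hat f_i)_{i\in[m]}$ vanishes at $x^0$ and is $\delta$-Lipschitz in each coordinate. For $b\in\mathbb R^m$ and $k\in[K]$, put
$$\mathcal F_b=\{y:\hat f_i(y)+b_i\le0,\ i\in[m]\},\qquad R_k=\frac\Delta{\nu q^k},\qquad w_k=\delta R_k,\qquad\theta_k=2kq\nu.$$
Note that $w_k\le\beta/200$ and $\theta_k\le1$.

*The recursion.* A call $\mathrm{Plan}_k(x,b)$, with $x\in\mathcal F_b$, starts from $(y,s)=(x,0)$ and maintains
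$$y\in\mathcal F_b,\qquad\|y-x\|\le s,\qquad\hat f_0(y)\le\hat f_0(x)-\theta_ks.\tag{8}$$
It *escapes*, returning $(y,s)$, as soon as $s>R_k$. Until then it repeats the following.

- If $k=K$, solve (3) at $y$ with $F=\hat f_0$, $H=L$ and $g_i=\hat f_i+b_i$. If $\gamma<2\theta_K^2/L$, the call *settles* at $y$ and stops. Otherwise add $u$ to $y$ and $\|u\|$ to $s$.
- If $k<K$, call $\mathrm{Plan}_{k+1}(y,b')$ for every $b'$ with $b-b'\in(w_{k+1}\mathbb Z\cap[0,6w_k])^m$. If all these calls settle, store them, settle at $y$ and stop. Otherwise take one escape $(y',s')$. Restore $y'$ to a point $y''\in\mathcal F_b$ by Lemma 1(a) with $t=6w_k$, finding the direction by a QP. Replace $y$ by $y''$ and add $s'+\|y''-y'\|$ to $s$.

The root call is $\mathrm{Plan}_1(x^0,4w_1\mathbf 1)$.

*The recursion is well defined.* A step at level $K$ has length at most $G/L$. This is at most $R_K=\Delta Kq/\Gamma$, because $Kq\to\infty$ uniformly in $K$ as $\delta\to0$. A restoration at level $k$ has length at most $48w_k/\mu\le R_k$. Since $R_{k+1}\le R_k/2$, induction shows that a level-$k$ call has $s\le4R_k$, and that it and its descendants stay within $4R_k$ of its starting point.

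All offsets lie in $[-8w_1,4w_1]^m$. Hence $|\hat f_i+b_i-f_i|\le12w_1$ at every visited point. Assumption 2 and (2) then give regularity wherever Lemma 1 is used.

At level $K$, a step decreases $\hat f_0$ by at least $\gamma\ge\theta_K\|u\|$, so (8) is preserved. At level $k<K$, an escape has $s'>R_k/q$, and therefore
$$(G+\theta_k)\|y''-y'\|\le48(G+1)q\delta s'/\mu\le(\theta_{k+1}-\theta_k)s'.$$
This again preserves (8).

The root does not escape. Its points satisfy $e(y)\le4w_1\mathbf 1$, so they lie in $\mathcal F$. By (2) and (8), $(\theta_1-\delta)s\le\Delta$, which implies $s\le R_1$.

*Following the plan.* Call $\mathrm{Plan}_k(x,b)$ *valid* if $b-e(x)\in[4w_k,5w_k]^m$. The root is valid. If a valid level-$k$ call settles at $x^k$, then $b-e(x^k)\in[3w_k,6w_k]^m$, so $x^k\in\mathcal F$.

If $k<K$, evaluate at $x^k$. The values of $b_i-b_i'$ that make the next call valid form a subinterval of $[0,6w_k]$ of length $w_{k+1}$. So one of the stored calls is valid, and we move to the point where it settled. At level $K$, Lemma 1(b) and (2) show that $x^K$ is a $C(\theta_K+w_K)$-KKT point. By (6), this is the stated accuracy.

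*Model work.* A call at level $k<K$ has at most $q+1$ rounds, hence at most $(q+1)(6q+1)^m\le q^{4m+2}$ children. Since $q^K\le1/\delta$, there are at most $2\delta^{-4m-2}$ calls. Each step at level $K$ has length at least $\gamma/G\ge c\theta_K^2$, so such a call makes at most $1+CR_K/\theta_K^2\le C\delta^{-2}$ steps. ∎

### D. Proof of Theorem 3

Since $\delta^{-1}\le r_0/\delta\le\delta^{-2}$ and $K\ge\ell^6$, we have
$$J\le1+\frac{2\ell}{3\log\ell},\qquad J+1\le M\le\sqrt K,\qquad r_J=\delta.$$
Write $|v|_u=\|Av\|$ with $A=I-(1-1/J)uu^\top$. Differentiating shows that $\nabla\phi$ is $1/r$-Lipschitz, and
$$\|\nabla\phi\|\le1,\qquad|u^\top\nabla\phi|\le1/J,\qquad\phi(y)\ge\max\{0,|y-z|_u-r\}.\tag{9}$$
Every penalty $\psi$ is thus $1$-Lipschitz, and all evaluations are feasible by Lemma 2. The values $F_{j-1}(z)$ never increase, within or between stages, because $F_j(x_j)=F_{j-1}(x_j)$.

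*One subproblem.* In stage $j$, let $W=F_{j-1}+10\nu\phi(\cdot;z,u_j,r_j)$. Then $W(z)\le f_0(x^0)$, while on $\mathcal F$
$$W(y)\ge f_0(x^0)+20\nu\|y-x^0\|-21\nu r_0.\tag{10}$$
So $W$ has a minimizer over $\mathcal F$ within $2r_0$ of $x^0$. Lemma 2 applies at this minimizer because $4\delta r_0\le\beta$. Its error term cancels the last term of $\psi$, leaving
$$W(x^+)\le\min_{\mathcal F}W+\nu D.\tag{11}$$
Since $D\le\|x^+-x^0\|$, inequalities (10) and (11) also give $D\le2r_0$.

When stage $j$ ends, $F_{j-1}(x^+)>F_{j-1}(z)-\nu r_j$ and $D\le9r_j$. Hence
$$F_{j-1}(y)+10\nu\phi_j(y)\ge F_{j-1}(x_j)-10\nu r_j\qquad(y\in\mathcal F).\tag{12}$$
This also holds for $j=0$, since $\nu r_0=\Delta$.

*Number of evaluations.* By (12) for $j-1$, the value $F_{j-1}(z)$ falls by at most $10\nu r_{j-1}$ during stage $j$. So $z$ changes at most $10M$ times in that stage.

Fix $z$ and consider the points $x^+$ for which line 5 returns to line 2. By (11), they satisfy $10\phi(x^+;z,u_j,r_j)<D+r_j$. Since $r_j<D/9$, (9) gives $|x^+-z|_{u_j}<2D/9$.

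Among these points, take those with $D\in[t,3t/2)$ for a given $t$. They are pairwise at least $t$ apart, because each is added to $S$. For each of them, the component of $x^+-z$ orthogonal to $u_j$ has norm less than $t/3$, and its coordinate along $u_j$ lies in $(-Jt/3,Jt/3)$. These coordinates must be more than $t/3$ apart, so there are at most $2J$ such points.

The range $(9r_j,2r_0]$ is covered by $O(\ell)$ intervals $[t,3t/2)$. Thus all stages end, and the total number of evaluations is at most $CMJ^2\ell\le\sqrt K\,\ell^3\le K$.

*Localization.* Monotonicity and (12) give
$$F_{j-1}(x_j)\ge F_J(x_J)\ge F_j(x_J)\ge F_{j-1}(x_j)-10\nu r_j+10\nu\phi_j(x_J).$$
Hence $\phi_j(x_J)\le r_j$, and $\|x_J-x_j\|\le J|x_J-x_j|_{u_j}\le2Jr_j$.

*Near orthogonality.* Put
$$v_j=\nabla\phi_j(x_J),\qquad s_j=\sum_{i<j}v_i,\qquad\tilde s_j=\sum_{i<j}\nabla\phi_i(x_{j-1}).$$
Since $\nabla\phi_{j-1}(x_{j-1})=0$,
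$$\|s_j-\tilde s_j\|\le1+\sum_{i\le j-2}\frac{2Jr_{j-1}}{r_i}\le1+\frac{2J}{M-1}\le3.$$
The vector $\tilde s_j$ is a multiple of $u_j$ with norm at most $J$, so $|v_j^\top\tilde s_j|\le1$ by (9). Thus $|v_j^\top s_j|\le4$ and $\|s_{j+1}\|^2\le\|s_j\|^2+9$. It follows that
$$\|\nabla F_J(x_J)-\nabla f_0(x_J)\|=20\nu\|s_{J+1}\|\le60\nu\sqrt{J+1}.\tag{13}$$

*KKT conditions.* By (12), $x_J$ minimizes $F_J$ over $\mathcal F$ to within $10\Gamma\delta^2$. The gradient of $F_J$ is Lipschitz with constant $H=L+40\Gamma$. In Lemma 1(b), with $F=F_J$ and $g_i=f_i$, we therefore have $\gamma\le10\Gamma\delta^2$. So $x_J$ is $C\delta$-KKT for the objective $F_J$. By (13), it is $C\delta\sqrt J$-KKT for (1). ∎

### E. A Search Problem on a Tree

Let $\kappa=10^{-3}$.

**Lemma 3.** For each $T\ge1$ there are a compact set $\mathcal T\ni0$ in dimension $O(T^2)$, points $a_\omega$ indexed by $\omega\in\{\pm1\}^T$ and pairwise more than $3$ apart, and $70$-Lipschitz functions $p_\omega,\sigma_\omega$ with the following properties. Write $e_\omega=(p_\omega,\sigma_\omega)$ and $N=\{x:\operatorname{dist}(x,\mathcal T)<\kappa\}$, and let $\pi(x)$ be a nearest point of $\mathcal T$.

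1. For $x\in N$, $\|e_\omega(x)\|_\infty\le17T^2$. Moreover, either $p_\omega(x)=p_{\omega'}(x)$ or $\|e_\omega(x)-e_{\omega'}(x)\|_\infty\ge1/2$.
2. On any ball of radius at most $\kappa$, the functions $e_\omega$ have at most $(T+2)^2$ distinct restrictions.
3. Let $B\subset N$ be a ball with center $x$ and radius $r\le\kappa$. Every average of the vectors $x'-\pi(x')$, $x'\in B$, has norm at least $\operatorname{dist}(x,\mathcal T)/\sqrt3-r$.
4. If in addition $\|x-a_\omega\|>1$, some unit vector $w$ satisfies $\nabla p_\omega(x')^\top w\le-1/2$ and $(x'-\pi(x'))^\top w\le2r$ for almost all $x'\in B$.

*Proof.* *The tree.* Take a complete binary tree of depth $T$, rooted at $0$. Give the edges at depth $k$ length $4^{1+v(k)}$, where $2^{v(k)}$ is the largest power of two dividing $k$.

Use a separate orthogonal block of coordinates for each depth. Within a block, assign unit directions to the edges so that distinct directions have inner product at most $1/2$ in absolute value and siblings are orthogonal. Dimension $O(T)$ per block suffices: assign normalized random sign vectors to the parents, apply Hoeffding's inequality, and use two orthogonal copies for the two children. Let $\mathcal T$ be the resulting union of segments, $a_\omega$ its leaves, and $d_{\mathcal T}$ its path metric. Edges sharing a vertex are orthogonal.

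In an interval of integers on which $v$ has maximum $v^*$, at most $2^i$ integers have $v=v^*-i$. Hence consecutive edges of a descending path have total length at most twice that of the longest. In particular, the diameter in $d_{\mathcal T}$ is at most $16T^2$.

A path between $a,a'\in\mathcal T$ consists of at most two such chains and two partial edges. Its longest piece therefore has length $t\ge d_{\mathcal T}(a,a')/6$. Projecting onto the block of that piece gives $\|a-a'\|\ge\sqrt3\,t/2$. Consequently
$$d_{\mathcal T}(a,a')\le7\|a-a'\|,$$
and points separated by a full edge are more than $3$ apart.

*The functions.* Consider $\pi$ on the union of $\mathcal T$ and the points of $N$ at distance at least $1/8$ from every vertex. There it is $21$-Lipschitz into $(\mathcal T,d_{\mathcal T})$. For points at least $\kappa$ apart, this follows from the last display. Closer points either both lie in $\mathcal T$ or project onto the same edge.

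A finite metric tree is hyperconvex, so a Lipschitz map into it extends from a subset of any metric space with the same constant [17]. Let $\Pi$ be such an extension of $\pi$.

Put $\tau_\omega=d_{\mathcal T}(\cdot,a_\omega)$. For a vertex $u$, let $A_{u,\omega}$ be the affine function that agrees with $\tau_\omega$ on the edges at $u$ and has its gradient in their span. This gradient has norm at most $\sqrt3$. Let $\chi_u(x)$ decrease linearly from $1$ to $0$ as $\|x-u\|$ goes from $1/4$ to $1/2$, and be constant on either side. Let $u_k(\omega)$ be the depth-$k$ vertex on the path to $a_\omega$. Define
$$p_\omega=\tau_\omega\circ\Pi+\sum_u\chi_u\,(A_{u,\omega}-\tau_\omega\circ\Pi),\qquad\sigma_\omega(x)=\sum_{k=0}^{T-1}\omega_{k+1}\big(1-\|x-u_k(\omega)\|\big)_+.$$
In each sum the supports are disjoint. On the support of $\chi_u$, $|A_{u,\omega}-\tau_\omega\circ\Pi|\le(\sqrt3+21)/2$. Both functions are therefore $70$-Lipschitz. On $N$, we may replace $\Pi$ by $\pi$ in the formula, and $|p_\omega-\tau_\omega\circ\pi|\le2\kappa$.

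*Property 1.* The size bound follows from the diameter bound. For $\omega\ne\omega'$, let $b$ be the vertex where their paths separate.

- If $\|x-b\|\le1/2$, then $|\sigma_\omega(x)-\sigma_{\omega'}(x)|\ge1$.
- If $\|x-b\|>1/2$ and $\pi(x)$ lies below $b$, then $\tau_\omega$ and $\tau_{\omega'}$ differ at $\pi(x)$ by at least $2\min\{4,d_{\mathcal T}(\pi(x),b)\}\ge1-2\kappa$. So $|p_\omega(x)-p_{\omega'}(x)|\ge1/2$.
- Otherwise, $p_\omega(x)$ depends only on $\tau_\omega$ along edges not below $b$. There $\tau_\omega=\tau_{\omega'}$, since all leaves have equal depth. So $p_\omega(x)=p_{\omega'}(x)$.

*Property 2.* Define the *type* of $\omega$ at a vertex to be the length of their common prefix, together with the next letter of $\omega$ if the vertex lies on its path. There are at most $T+2$ types. The type at $u$ determines $\tau_\omega$ on the edges at $u$, the function $A_{u,\omega}$, and $\sigma_\omega$ within distance $1$ of $u$. A ball of radius $\kappa$ comes within distance $1$ of at most one vertex, and its image under $\Pi$ lies in the edges at a single vertex. Two types thus determine $e_\omega$ on the ball.

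*Properties 3 and 4.* Suppose first that $x$ is more than $1/8$ from every vertex. Then all of $B$ projects orthogonally onto one edge, and property 3 is immediate. Let $w$ point along this edge toward $a_\omega$. Then $(x'-\pi(x'))^\top w=0$ and $\nabla p_\omega(x')^\top w\le-1+8\kappa$.

Now let $x$ be within $1/8$ of a vertex $u$. Let $b_i$ be the at most three orthonormal edge directions leaving $u$, and put $\xi_i(x')=b_i^\top(x'-u)$. On $B$, $\pi(x')=u+\xi_i(x')_+b_i$ for an index maximizing $\xi_i(x')_+$. So $x'-\pi(x')$ is within $r$ of one of the vectors $x-u-\xi_i(x)_+b_i$. These have norm at least $\operatorname{dist}(x,\mathcal T)$ and nonnegative pairwise inner products, which proves property 3.

For property 4, we have $u\ne a_\omega$. Let $b_1$ point toward $a_\omega$. On $B$,
$$p_\omega=\text{const}-\xi_1+\sum_{i>1}\xi_i.$$
If $\xi_i(x)\ge-r$ for some $i>1$, take $w=-b_i$. Then $b_i^\top(x'-\pi(x'))\ge\min\{\xi_i(x'),0\}\ge-2r$. Otherwise take $w=b_1$. In that case $\xi_i<0$ on $B$ for all $i>1$, so $b_1^\top(x'-\pi(x'))=\min\{\xi_1(x'),0\}\le0$. ∎

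### F. Proof of Theorem 4

Each construction fixes one model and draws the true functions at random. We show that every deterministic method succeeds with probability at most $1/4$. Averaging over its coins gives the same bound for a randomized method.

**The floor $\varepsilon^\star\ge\delta/2$.** Take $f_1=\hat f_1=-1$, $\hat f_0=0$, $x^0=0$ and $f_0(x)=\delta\sqrt{1+\|x-a\|^2}$. Here $a$ is uniform on the unit sphere in dimension $16(K+1)$. An evaluation at $x$ reveals only $a^\top x$.

Orthonormalize the queries and the output in order, padding to $K+1$ vectors. By rotational invariance, the coordinates of $a$ along these vectors have the law of its first $K+1$ standard coordinates. Their squares sum to at most $1/4$ with probability at least $3/4$. In that event the output is at least $\sqrt3/2$ from $a$, so $\|\nabla f_0\|>\delta/2$ there.

**Proof of (a).** *Parameters.* Apply Lemma 3 with $T=16K^2$. The variables are $J$ blocks $x=(x_1,\dots,x_J)$ in the space of the lemma, a vector $y\in\mathbb R^{2J}$ and a scalar $z$. Let $n=O(JT^2)$ be the total dimension, and set
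$$R=100nJ^2,\qquad s=10^4R,\qquad Q=136T^2,\qquad s_j=sQ^{j-1},\qquad\alpha=\delta/350.$$
We have $sQ^J\le(2K)^{C_0J}$ for an absolute constant $C_0$ and all $J\ge1$. Choose $J=\lfloor\ell/(C_0\log2K)\rfloor$. We may assume that $J$ exceeds a large absolute constant, since otherwise (a) follows from the floor. Then $\alpha Qs_J\le1/350$.

*Combining the scales.* For $\omega=(\omega^1,\dots,\omega^J)$, define
$$P_\omega(x)=\sum_js_jp_{\omega^j}(x_j/s_j),\qquad E_\omega(x)=\big(s_je_{\omega^j}(x_j/s_j)\big)_{j\le J}\in\mathbb R^{2J}.$$
The function $P_\omega$ is $70\sqrt J$-Lipschitz. Each coordinate of $E_\omega$ is $70$-Lipschitz and depends on one block. Put $\mathbf T=\prod_js_j\mathcal T$ and $\mathbf N=\prod_js_jN$.

Let $x\in\mathbf N$ and $t=\|E_\omega(x)-E_{\omega'}(x)\|_\infty$. We claim that
$$P_\omega(x)\ne P_{\omega'}(x)\quad\Longrightarrow\quad t\ge s/2\ \text{ and }\ |P_\omega(x)-P_{\omega'}(x)|\le2t.\tag{14}$$
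Let $j$ be the largest index at which the summands differ. Property 1 gives $t\ge s_j/2$. That summand contributes at most $t$ to the difference, and the earlier ones contribute at most $34T^2\sum_{i<j}s_i\le s_j/2\le t$. This proves (14).

Define a function that does not depend on the hidden index:
$$\Phi(x,y)=\min_{\omega'}\Big\{P_{\omega'}(x)+4\big(\|Jy-E_{\omega'}(x)\|_\infty-s/8\big)_+\Big\}.$$
It is $4J$-Lipschitz in $y$ for the maximum norm. Moreover,
$$\Phi(x,y)=P_\omega(x)\quad\text{if }x\in\mathbf N\text{ and }\|Jy-E_\omega(x)\|_\infty\le s/8.\tag{15}$$
Indeed, the term $\omega'=\omega$ equals $P_\omega(x)$. By (14), any term with $P_{\omega'}(x)\ne P_\omega(x)$ carries a penalty of at least $4(t-s/4)\ge2t$, so it is no smaller.

*The instance.* A bar denotes the average over a ball of radius $n$ in $\mathbb R^n$. For Lipschitz $F$, the gradient $\nabla\bar F$ is the average of $\nabla F$. It also equals $\mathbb E[F(\cdot+n\xi)\xi]$ with $\xi$ uniform on the unit sphere, so it is $\operatorname{Lip}(F)$-Lipschitz.

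Let $g(x)=\operatorname{dist}(x,\mathbf T)-R$. The problem is to minimize $z$ subject to
$$\bar g(x)\le0,\qquad f_{i,\pm}:=\alpha\big[\bar\Phi(x,y)\pm5\big(Jy_i-\bar E_{\omega,i}(x)\big)\big]-z\le0\quad(i\in[2J]).$$
The model omits the terms $\bar E_{\omega,i}$. Its gradient error is at most $350\alpha=\delta$.

Before averaging, each bracket is $709J$-Lipschitz, and $709J\alpha<0.01$. The smoothness and gradient bounds in Assumption 1 follow.

If $\bar g(x)\le1/4$, then $\operatorname{dist}(x,\mathbf T)\le2R$, so the averaging ball projects into $\mathbf N$. By property 1, the starting point $(0,0,1)$ is feasible, and every feasible point has $z\ge\alpha\bar\Phi\ge-\alpha Qs_J\ge-1$. The initial gap is thus at most $2$.

Almost everywhere off $\mathbf T$, $\nabla g$ is the unit vector pointing away from the nearest point of $\mathbf T$. Applying property 3 in each block shows that, when $R/2\le\operatorname{dist}(x,\mathbf T)\le2R$,
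$$\|\nabla\bar g(x)\|\ge\frac1{\sqrt3}-\frac{2n(\sqrt J+1)}R\ge\frac12.\tag{16}$$
Assumption 2 therefore holds with $\mu=1/4$. Use $d=(-\nabla\bar g/\|\nabla\bar g\|,0,1)/\sqrt2$ if $\bar g\ge-1/4$, and $d=(0,0,1)$ otherwise.

*Approximate KKT points solve most blocks.* Call block $j$ *solved* if $\|x_j/s_j-a_{\omega^j}\|\le1$. Suppose that $(x,y,z)$ is $\varepsilon$-KKT with $\varepsilon=\alpha\sqrt J/16$, and that at least $J/2$ blocks are unsolved. Denote the multipliers by $\lambda_g$ and $\lambda_{i,\pm}$. Stationarity in $z$ gives $\Lambda:=\sum\lambda_{i,\pm}\in[1/2,2]$.

Let $r=Jy-\bar E_\omega(x)$ and $\varrho=\|r\|_\infty$. Feasibility gives $|f_{i,\pm}|\ge5\alpha(\varrho\mp r_i)$. Complementarity then gives
$$5\alpha\sum\lambda_{i,\pm}(\varrho\mp r_i)\le4J\varepsilon.$$
The derivative of the Lagrangian along $(0,r,0)$ is consequently at least
$$\alpha J\sum\lambda_{i,\pm}(-4\varrho\pm5r_i)\ge\alpha J\varrho/2-4J^2\varepsilon.$$
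By stationarity it is at most $\varepsilon\sqrt{2J}\varrho\le\alpha J\varrho/8$. Hence $\varrho\le J^{3/2}$. On the averaging ball,
$$\|Jy'-E_\omega(x')\|_\infty\le J^{3/2}+(J+140)n<s/8.$$
By (15), $\nabla\bar\Phi=\nabla\bar P_\omega$ at our point.

Let $w$ consist of the vectors from property 4 in the unsolved blocks and zeros elsewhere. Then
$$\|w\|\le\sqrt J,\qquad\nabla\bar P_\omega^\top w\le-J/4,\qquad|\nabla\bar E_{\omega,i}^\top w|\le70.$$
We also have $\lambda_g\nabla\bar g^\top w\le C_1\alpha$ for an absolute constant $C_1$, by the following two cases.

- If $\operatorname{dist}(x,\mathbf T)\ge R/2$, stationarity in $x$ and (16) give $\lambda_g=O(\alpha\sqrt J)$. Property 4 gives $\nabla\bar g^\top w\le2nJ/(R/2-n)\le1/J$.
- Otherwise $\bar g\le-R/4$, so $\lambda_g\le4\varepsilon/R$, while $\nabla\bar g^\top w\le\sqrt J$.

For large $J$, the derivative of the Lagrangian along $(w,0,0)$ is therefore at most
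$$\Lambda\alpha(-J/4+350)+C_1\alpha<-\alpha J/16=-\varepsilon\sqrt J.$$
This contradicts stationarity.

*Few blocks can be solved.* Draw the $\omega^j$ independently and uniformly, and condition on all except one. By property 2, each evaluation has at most $(T+2)^2$ possible replies as the remaining index varies. There are thus at most $(T+2)^{2K}$ possible outputs, and each solves that block for at most one value of the index. The block is solved with probability at most $(T+2)^{2K}2^{-T}\le1/8$.

By Markov's inequality, half or more of the blocks are solved with probability at most $1/4$. Hence $\varepsilon^\star\ge\alpha\sqrt J/16$, which proves (a).

**Proof of (b).** Put $a=(\delta/(32K))^{K/(K+1)}$. If $a<2\delta$, the floor proves the claim, so assume $a\ge2\delta$. Set
$$\theta=\frac\delta{32Ka},\qquad r_k=\frac{\theta^k}a,\qquad t_0=r_0,\qquad t_k=t_{k-1}+\omega_kr_k,$$
where $\omega_1,\dots,\omega_K$ are independent and uniform on $[4K]$. Then $r_K=1$.

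Choose a $C^2$ function $\chi$ equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $(-1/2,1/2)$, with $|\chi'|\le8$ and $|\chi''|\le100$. Define
$$e(t)=a\sum_{k=1}^K\omega_kr_k\,\chi\Big(\frac{t-t_{k-1}}{r_{k-1}}\Big),\qquad\varphi(t)=a(t-t_0)-e(t).$$
The interval $I_k=(t_k-r_k/2,t_k+r_k/2)$ lies in the region where the first $k$ bumps equal $1$. At most one summand varies at any point, so $|e'|\le\delta$ and $|e''|\le13\delta$. Also $\varphi'\ge a/2$ and $\varphi(t_K)=0$.

Minimize $z$ subject to $\pm\varphi(t)-z\le0$, starting from $(0,1)$, with the model obtained by omitting $e$. Both assumptions hold, with $d=(0,1)$.

At an $a/16$-KKT point, stationarity gives $|\lambda_++\lambda_--1|\le1/16$ and $|\lambda_+-\lambda_-|\le1/8$. Both multipliers are then at least $1/4$, so both slacks are at most $a/4$. Hence $|\varphi(t)|\le a/8$, which forces $t\in I_K$.

Let $t^0=0,t^1,\dots,t^{K-1}$ be the first coordinates of the queries, and let $t^K$ be that of the output. We have $t^0\notin I_0$, and a reply outside $I_k$ depends only on $\omega_1,\dots,\omega_k$. Given that $t^i\notin I_i$ for all $i<k$, the point $t^k$ is therefore independent of $\omega_k$. The $4K$ candidates for $I_k$ are disjoint, so $t^k\in I_k$ has conditional probability at most $1/(4K)$. A union bound shows that $t^K\in I_K$ with probability at most $1/4$. Hence $\varepsilon^\star\ge a/16$. ∎
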